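# Persistence of Einstein from Noise for Arbitrary Compact Groups via a Lyapunov Analysis of EM

Claude

*Autonomous unpublished manuscript*

## Abstract

When pure noise is aligned to a template and averaged, the template reappears. This artifact is known in cryo-electron microscopy as *Einstein from noise*. It has been explained for cyclic shifts, where the output inherits the Fourier phases of the template. The non-abelian case, which includes three-dimensional rotations, was left open. We treat every compact group.

First, after one round of alignment to any template, the cross-spectrum of the output and the template is symmetric and positive definite on the span of the template's orbit. This is the non-abelian form of equality of phases. Second, for expectation-maximization (EM) started at any template $\theta^0$, the rescaled iterate $\sqrt{2k}\,\theta^k$ converges to a limit with flat spectrum. The phases can drift, but their total relative drift is at most $24\|\theta^0\|^2$ for every group and dimension, and this order is sharp. Third, when EM reuses $N$ noise samples, an explicitly filtered copy of the limit survives for all $k\ll N^{3/4}$. The exponent $3/4$ cannot be improved.

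## 1 Introduction

Many reconstruction problems ask for a signal given noisy copies of it, each transformed by an unknown element of a group. Examples are multi-reference alignment, subtomogram averaging, and single-particle cryo-electron microscopy (cryo-EM). The usual method starts from a template, aligns each observation to it, averages, and repeats. With soft alignment, this is the EM algorithm (Sigworth, 1998; Scheres, 2012).

The procedure can return a recognizable copy of the template even when the observations contain no signal. The effect is named after an experiment with a portrait of Einstein, and it has figured in disputes over published molecular structures (Shatsky et al., 2009; Henderson, 2013). Its mathematical explanation rests on scalar Fourier phases, which the rotation group does not have. *What does noise inherit from the template when the group is not abelian? Does iterating remove it, and after how many steps?*

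### 1.1 Related work

Balanov, Huleihel and Bendory (2024a) studied one round of hard alignment over cyclic shifts. They proved that the Fourier phases of the average converge to those of the template. They left open the extension to non-cyclic groups such as $SO(3)$, and suggested that the bias might be governed by the decomposition into irreducible representations.

The same authors (2025) showed that, for cyclic shifts, population EM conserves the phases while the magnitudes decay like $k^{-1/2}$. That paper also studies sampling effects. To our knowledge, the formula and the time scale of Section 4 are new even for cyclic shifts. One-step bias for mixtures with unrelated centers is treated in Balanov et al. (2024b).

**Mixtures fitted to one Gaussian.** For $G=\{\pm I\}$, the decay rate $k^{-1/2}$ and the error floor $N^{-1/4}$ are known (Dwivedi et al., 2020; Wu and Zhou, 2021). Xu, Fazel and Du (2024) used Stein's identity to prove global convergence of gradient EM with many components. Our Proposition 1.1 is the same computation on an orbit. Expansions of the likelihood for weak signals, which we use in Appendix C, were developed by Bandeira et al. (2020) and Fan et al. (2023).

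### 1.2 Motivation and contributions

Tyurin (2026) fits a Gaussian mixture to a single Gaussian by gradient descent on the reverse Fisher divergence. That paper stacks the means into a matrix $Z$ and writes each step as $Z\mapsto(I-cB)Z$, with $B$ symmetric and positive semidefinite. It then shows that $\|Z\|_F^2$ decreases by a quartic amount near the target.

Einstein from noise has the same configuration: the teacher is one Gaussian, and the student is the mixture over the orbit of the template. The question is different, because we need the *shape* of $Z$ as it tends to zero.

♠ (**One round**). Theorem 2.1 extends the equality of Fourier phases to all compact groups and all templates, for hard and soft alignment. With tomographic projections, it gives positive correlation in every nontrivial Fourier shell.

♣ (**All rounds**). Theorem 3.2 gives the rate and the limiting spectrum of EM from an arbitrary template. It also bounds the phase drift uniformly in the time, the group, and the dimension.

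♦ (**Finite samples**). Theorem 4.1 describes the iterates up to time $o(N^{3/4})$. For translations, two independent halves of a pure-noise data set then have shell correlation close to $0.42$.

♥ (**Proof techniques**). We split $B$ into a part that cannot change the phases and a remainder. The remainder is controlled by the decrease of the Lyapunov function. Hence the initial value of that function bounds the entire phase drift.

### 1.3 Preliminaries

Let $G$ be a closed subgroup of $O(d)$ with Haar probability measure $dg$. The algorithm assumes that observations have the form $g\theta+\xi$, with $g$ uniform and $\xi\sim\mathcal N(0,I)$. The actual observations are $y\sim\mathcal N(0,I)$. The population EM map is

$$T(\theta)=\mathbb E\int r_g(y)\,g^\top y\,dg,\qquad r_g(y)=\frac{e^{\langle y,g\theta\rangle}}{\int e^{\langle y,h\theta\rangle}dh}.\tag{1}$$

We assume that $\int g\,dg=0$. For (1) and its sample version this loses nothing. The $G$-invariant part of $\theta$ does not affect $r_g$, and the invariant part of the output is that of the mean of the data.

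**Spectra and phases.** A *filter* is a matrix that commutes with $G$. A *band* is the orthogonal projector onto an isotypic component. It is a filter that commutes with all filters. The *cross-spectrum* and the *spectrum* are the filters

$$\Sigma(u,v)=\int(gu)(gv)^\top dg,\qquad \Sigma(u)=\Sigma(u,u).$$

For filters $A$ and $A'$,

$$\Sigma(Au,A'v)=A\,\Sigma(u,v)A'^\top,\qquad \langle u,Av\rangle=\operatorname{tr}\big(A\,\Sigma(v,u)\big).\tag{2}$$

The range of $\Sigma(\theta)$ is $V_\theta=\operatorname{span}(G\theta)$. The *phase* of $\theta$ is

$$\omega(\theta)=\Sigma(\theta)^{-1/2}\theta,$$

with the inverse taken on $V_\theta$. The spectrum of $\omega(\theta)$ is the projector onto $V_\theta$.

For cyclic shifts, $\omega(\theta)$ keeps the Fourier phases of $\theta$ and makes its nonzero magnitudes equal. For $SO(3)$ acting on volumes with $q$ radial shells, the degree-$\ell$ coefficients form a $(2\ell+1)\times q$ matrix $\Theta_\ell$. The phase is then $\sqrt{2\ell+1}$ times the polar factor of $\Theta_\ell$.

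**Matrix form.** Define $Z_\theta:\mathbb R^d\to L^2(G)$ by $(Z_\theta v)(g)=\langle g\theta,v\rangle$. Its "rows" are the means $g\theta$. Writing $\|\cdot\|_F$ for the Hilbert–Schmidt norm, we have $Z_u^*Z_v=\Sigma(u,v)$ and $\|Z_u\|_F=\|u\|$. Also $Z_{Au}=Z_uA^\top$ for every filter $A$.

**Proposition 1.1.** *Let $B$ be the operator on $L^2(G)$ with kernel $\mathbb E[r_gr_h]$. Then $\mathbb E r_g=1$, $\mathbb E[r_g\,y]=gT(\theta)$, and $Z_{T(\theta)}=(I-B)Z_\theta$.*

*Proof.* The first two claims follow from $r_{hg}(hy)=r_g(y)$ and the rotation invariance of $y$. Stein's identity then gives

$$gT(\theta)=\mathbb E\nabla_y r_g=\mathbb E\Big[r_g\Big(g\theta-\int r_h\,h\theta\,dh\Big)\Big]=g\theta-\int\mathbb E[r_gr_h]\,h\theta\,dh.\qquad\square$$

## 2 Aligning Once

In this section we allow a linear map $\Pi:\mathbb R^d\to\mathbb R^{d'}$, such as a tomographic projection, and we take $y\in\mathbb R^{d'}$. Given $y$, draw $\hat g$ with density proportional to $\exp(-\frac\beta2\|y-\Pi g\theta\|^2)$. For $\beta=\infty$, let $\hat g$ be any measurable choice of a best match.

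As the sample grows, the aligned average converges to $b=\mathbb E[\hat g^\top\Pi^\top y]$. When $\Pi=I$, the case $\beta=\infty$ is the classical Einstein-from-noise estimator, and $\beta=1$ gives $b=T(\theta)$.

**Theorem 2.1 (One round).** *Let $\theta\in\mathbb R^d$ and $\beta\in(0,\infty]$.*

*(a) If $\Pi=I$, then $\Sigma(b,\theta)$ is symmetric and positive semidefinite, with range $V_\theta$.*

*(b) For general $\Pi$, let $A$ be a filter such that $\Pi A=A'\Pi$ for some $A'\succeq0$. Then $\langle b,A\theta\rangle>0$, unless $\Pi gA\theta$ is constant in $g$.*

*Proof.* Put $x_g=\Pi g\theta$ and

$$\psi(y)=\frac1\beta\log\int\exp\Big(\beta\langle y,x_g\rangle-\frac\beta2\|x_g\|^2\Big)dg.$$

For $\beta=\infty$, put $\psi(y)=\max_g(\langle y,x_g\rangle-\frac12\|x_g\|^2)$. In both cases $\psi$ is convex and Lipschitz, and $\nabla\psi(y)=\mathbb E[x_{\hat g}\mid y]$ almost everywhere. By Stein's identity, the matrix

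$$X=\mathbb E[y\,\nabla\psi^\top]=\mathbb E[(yy^\top-I)\psi]$$

is symmetric.

For a unit vector $v$, write $y=y_\perp+tv$, so that $v^\top Xv=\mathbb E[t\,\partial_t\psi]$. As $t$ increases, $\partial_t\psi$ increases from $\min_g\langle v,x_g\rangle$ to $\max_g\langle v,x_g\rangle$. Thus $v^\top Xv\ge0$, with equality exactly when $\langle v,x_g\rangle$ is constant in $g$.

For (a), invariance of Haar measure gives $\Sigma(b,\theta)=\int hXh^\top dh$. The kernel of $X$ is the invariant subspace $V_\theta^\perp$, so the claim follows.

For (b), we have $\langle b,A\theta\rangle=\operatorname{tr}(A'X)\ge0$. This trace vanishes only if $A'x_g=\Pi gA\theta$ is constant. $\square$

### 2.1 Discussion

For cyclic shifts, the eigenvalues of $\Sigma(b,\theta)$ are proportional to the products $\hat b_j\overline{\hat\theta_j}$ of Fourier coefficients. Part (a) then says that the phases agree, which is the theorem of Balanov et al. (2024a). For $SO(3)$, it says that $\Theta_\ell(\theta)^\top\Theta_\ell(b)$ is symmetric and positive semidefinite in every degree.

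In general, (a) and (2) give $\langle b,O\theta\rangle<\langle b,\theta\rangle$ for every orthogonal filter $O$ with $O\theta\ne\theta$. Among all rephasings of the template, the aligned noise therefore singles out the original.

Part (b) applies to cryo-EM with $A$ the projector onto a Fourier shell. By the Fourier slice theorem, $A'$ is then the projector onto the corresponding ring.

## 3 Aligning Many Times

We return to $\Pi=I$ and study $\theta^{k+1}=T(\theta^k)$. Write $\Sigma^k=\Sigma(\theta^k)$ and $\omega^k=\omega(\theta^k)$. Exact conservation of phases already fails for the smallest non-abelian group.

**Proposition 3.1 (Phases drift).** *Let $G\subset O(2)$ be the symmetry group of an equilateral triangle. Suppose $\theta^0$ has length $\rho$ and makes angle $\phi$ with a mirror axis. As $\rho\to0$, the limiting angle of $\theta^k$ is $\phi+\frac{\rho^2}{16}\sin6\phi+O(\rho^4)$.*

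The proof is in Appendix C. Our main theorem shows that no group produces a drift of larger order.

**Theorem 3.2 (Global behavior of EM).** *Let $\theta^0\neq0$ be arbitrary, and let $V=V_{\theta^0}$.*

*(a) For all $k\ge1$, we have $V_{\theta^k}=V$ and $\|\Sigma^k\|_{\rm op}\le1/k$.*

*(b) The sequences $\sqrt{2k}\,\theta^k$ and $\omega^k$ have a common limit $\omega^\infty$. Its spectrum is the projector onto $V$.*

*(c) For every band $P$ and all $k\le\infty$,*
$$\|P\omega^k-P\omega^0\|\le24\,\|\theta^0\|^2\,\|P\omega^0\|.$$
*If $G$ is abelian, then $\omega^k=\omega^0$.*

*(d) For every orthogonal filter $O$, the limits obtained from $\theta^0$ and $O\theta^0$ are at distance exactly $\|\omega(\theta^0)-\omega(O\theta^0)\|$.*

*Proof.* Write $Z=Z_{\theta^k}$, $Z_+=Z_{\theta^{k+1}}$ and $S=I-B$, so that $Z_+=SZ$. Let $\mathbf 1\mathbf 1^*$ be the projector onto the constants in $L^2(G)$. Both lemmas below are proved in Appendix B.

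**Lemma 3.3.** *We have $B=\mathbf 1\mathbf 1^*+Z_+Z_+^*+R$ with $R\succeq0$. Moreover, $B\preceq I$, and $\langle f,Sf\rangle>0$ for every nonconstant $f$.*

In particular, $0\preceq S^2\preceq S\preceq I-Z_+Z_+^*$. The range of $Z$ consists of functions with mean zero, so $S$ is injective on it. Hence $\ker Z_+=\ker Z$, and $V_{\theta^k}=V$ for all $k$.

Let $\lambda$ and $\lambda_+$ be the operator norms of $\Sigma^k$ and $\Sigma^{k+1}$. If $f$ is a unit top eigenfunction of $Z_+Z_+^*$, then

$$\lambda_+=\|Z^*Sf\|^2\le\lambda\langle f,S^2f\rangle\le\lambda(1-\lambda_+).$$

Thus $1/\lambda_+\ge1/\lambda+1$, which proves (a).

Next we use the Lyapunov function $\|Z\|_F^2=\|\theta^k\|^2$. Since $Z_+^*Z=Z^*SZ\succeq Z^*S^2Z=\Sigma^{k+1}$,

$$\|Z\|_F^2-\|Z_+\|_F^2\ge\operatorname{tr}(Z^*BZ)\ge\|Z_+^*Z\|_F^2\ge\|\Sigma^{k+1}\|_F^2.$$

So $\|\theta^k\|$ is nonincreasing. Summing, and using $\|\Sigma^j\|_F\le\|\theta^j\|^2$ for the first term, we get

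$$\sum_{k\ge j}\|\Sigma^k\|_F^2\le\|\theta^j\|^4+\|\theta^j\|^2.\tag{3}$$

The same quantity controls the remainder $R$.

**Lemma 3.4.** *If $\|\theta^k\|^2\le1/10$, then $\|R\|_{\rm op}\le12\|\Sigma^k\|_F^2$.*

Suppose $\|\theta^j\|^2\le1/10$ and $k\ge j$. Since $\mathbf 1^*Z=0$, we have $Z_+=(I-Z_+Z_+^*-R)Z$. Multiplying by $(I-Z_+Z_+^*)^{-1}$ gives

$$Z_+(I-\Sigma^{k+1})^{-1}=(I+F)Z,\qquad \|F\|_{\rm op}\le\tfrac{40}3\|\Sigma^k\|_F^2\le\tfrac2{15},\tag{4}$$

where $F=-(I-Z_+Z_+^*)^{-1}R$.

Restrict (4) to the subspace $PV$, whose dimension is $\|P\omega^0\|^2$. On this subspace, the polar factor of $Z$ is $Z_{\omega^k}$, and the polar factor of the left side is $Z_{\omega^{k+1}}$. Lemma A.1 therefore yields

$$\|P\omega^{k+1}-P\omega^k\|\le\sqrt2\cdot\tfrac{15}{13}\cdot\tfrac{40}3\,\|\Sigma^k\|_F^2\,\|P\omega^0\|.$$

The constant is below $21.8$, and the right side of (3) is at most $1.1\|\theta^j\|^2$. Hence

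$$\sum_{k\ge j}\|P\omega^{k+1}-P\omega^k\|\le24\,\|\theta^j\|^2\,\|P\omega^0\|.\tag{5}$$

By (a), we have $\|\theta^j\|^2\le d/j$. So (5) applies for large $j$, and $\omega^k$ converges for every template. If $\|\theta^0\|^2\le1/10$, then (5) with $j=0$ gives the inequality in (c). Otherwise that inequality is trivial, because $\|P\omega^k\|=\|P\omega^0\|$.

To finish (b), fix $i\le\dim V$, and let $\lambda_k$ be the $i$-th largest eigenvalue of $\Sigma^k$. By (a), $\|F\|_{\rm op}=O(k^{-2})$. Comparing the $i$-th singular values in (4) gives

$$\frac1{\lambda_{k+1}}=\frac{1+O(k^{-2})}{\lambda_k}+2-\lambda_{k+1}.$$

This first shows that $1/\lambda_k=O(k)$, and then that $1/\lambda_{k+1}-1/\lambda_k\to2$. Thus $2k\Sigma^k\to I$ on $V$, and $\sqrt{2k}\,\theta^k=(2k\Sigma^k)^{1/2}\omega^k\to\omega^\infty$.

If $G$ is abelian, then $S$ and $ZZ^*$ commute, since the kernels of $B$ and $ZZ^*$ depend only on $g^{-1}h$. Put $U=Z_{\omega^k}|_V$. The matrix $S'=U^*SU$ is positive definite and commutes with $\Sigma^k$. So $Z_+=US'(\Sigma^k)^{1/2}$ is a polar decomposition on $V$, and $\omega^{k+1}=\omega^k$.

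Finally, the substitution $y\mapsto Oy$ gives $T(O\theta)=OT(\theta)$, and (2) gives $\omega(O\theta)=O\omega(\theta)$. By (2), the distance $\|u-Ou\|$ depends on $u$ only through $\Sigma(u)$. Since $\Sigma(\omega^\infty)=\Sigma(\omega^0)$, this proves (d). $\square$

### 3.1 Discussion

EM does converge to the correct answer, which is zero. A map is normally displayed up to scale, however, so what the user sees is $\omega^\infty$.

For a weak template, (c) says that $\omega^\infty$ is the phase-only template up to a small relative error in every band. The bound does not depend on how weak a band is compared with the others. In particular, damping high-frequency bands by positive factors does not remove them, since it leaves $\omega^0$ unchanged.

For a strong template and a non-abelian group, the inequality in (c) gives no information. Parts (a), (b) and (d) still hold. By (d), the limit still distinguishes all rephasings of the template, with no contraction.

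### 3.2 Tomographic generalization

With a projection $\Pi$, let $r_g$ be the weights of Section 2 for $\beta=1$. The EM map becomes

$$T(\theta)=M(\theta)^{-1}b(\theta),\qquad M(\theta)=\mathbb E\int r_g\,g^\top\Pi^\top\Pi g\,dg.$$

Here the assumption $\int g\,dg=0$ is a modeling choice: it omits the spherical average of the volume.

**Theorem 3.5.** *Assume that for each $\theta\neq0$, we have $\Pi g\theta\neq0$ for almost every $g$.*

*(a) From every nonzero template, $\|\theta^k\|=\Theta(k^{-1/2})$.*

*(b) Let $\theta^0=\eta v$ and $k=\lfloor t/\eta^2\rfloor$, with $v$ and $t$ fixed. As $\eta\to0$, we have $\theta^k/\eta\to A_tv$. Here $A_t$ is an invertible filter that depends on $v$ only through $\Sigma(v)$.*

The proof is in Appendix C. For $SO(3)$, the assumption holds whenever the projections determine the volume, because $\Pi g\theta$ is analytic in $g$.

## 4 Reusing a Finite Sample

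We again take $\Pi=I$. Let $\hat T$ be the map (1) with $\mathbb E$ replaced by the average over independent noise samples $y_1,\dots,y_N$. Set $\hat\theta^0=\theta^0$ and $\hat\theta^{k+1}=\hat T(\hat\theta^k)$, using the same samples at every step. Define

$$\Delta=\frac1N\sum_{i=1}^N\Sigma(y_i)-I,\qquad a_k(x)=\frac{x}{1-e^{-2kx}},\qquad a_k(0)=\frac1{2k}.$$

The symmetric filter $\Delta$ is the sampling error in the noise spectrum. It has order $N^{-1/2}$.

**Theorem 4.1 (Persistence).** *Fix $G$, a template $\theta^0$, and a band $P$ whose range lies in $V_{\theta^0}$. If $N\to\infty$ and $k\to\infty$ with $k=o(N^{3/4})$, then*

$$P\hat\theta^k=a_k(\Delta)^{1/2}P\omega^\infty+o_{\mathbb P}\big(k^{-1/2}+N^{-1/4}\big).$$

For shifts, the condition on $P$ means that the template has a nonzero coefficient at that frequency. For $SO(3)$, it means that $\Theta_\ell$ has rank $q$, which is generic when $2\ell+1\ge q$.

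**Corollary 4.2 (Half maps).** *Let $G$ be the group of cyclic shifts of an image. Run EM on two independent noise samples of size $N$, from the same template, for $\sqrt N\ll k\ll N^{3/4}$ steps. Consider a shell of $m$ conjugate pairs of frequencies at which the template is nonzero. As $N\to\infty$ and then $m\to\infty$, the normalized correlation of the two outputs on this shell converges in probability to*

$$\frac{\Gamma(3/4)^2}{2\sqrt\pi}=0.4236\ldots$$

**Proposition 4.3 (The exponent is sharp).** *Let $G$ be the group of rotations of $\mathbb C=\mathbb R^2$ by multiples of $2\pi/3$, so that $\Delta$ is a scalar. Let $\theta^0\ne0$, fix $t>0$, and put $\zeta=\frac1{8\sqrt N}\sum_iy_i^3$. On the event $\Delta>0$,*

$$\arg\hat\theta^{\lfloor tN^{3/4}\rfloor}=\phi(t)+o_{\mathbb P}(1),$$

*where $\phi(0)=\arg\theta^0$ and $\phi'=(2\sqrt N\Delta)^{1/2}\,|\zeta|\sin(\arg\zeta-3\phi)$.*

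These three statements are proved in Appendix D.

### 4.1 Discussion

There are three time scales. For $k\ll\sqrt N$, we have $a_k(\Delta)\approx I/2k$, and the iterates follow the population dynamics.

For $\sqrt N\ll k\ll N^{3/4}$, the filter $a_k(\Delta)$ is close to the positive part $\Delta_+$. The algorithm appears to have converged, but its output is still a filtered copy of $\omega^\infty$. The correlation in Corollary 4.2 is well above the customary resolution threshold $0.143$ (Rosenthal and Henderson, 2003). This supports the practice of removing high frequencies from a shared template entirely.

At time $N^{3/4}$, the third moment of the noise can move the phases. In Proposition 4.3, the pair $(\sqrt N\Delta,\zeta)$ has a nondegenerate Gaussian limit. Hence the phase moves by an amount of order one, and $3\phi$ approaches $\arg\zeta$, which does not depend on the template.

### 4.2 Proof technique

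Theorem 3.2 brings any template close to $\omega^\infty/\sqrt{2k}$ in a number of steps that does not depend on $N$. We then divide the iterate by its predicted amplitude $a_k(\Delta)^{1/2}$. The quotient is attracted to the set of vectors with flat spectrum, and its total movement is bounded by the sum of the perturbations (Lemma A.2). At late times each perturbation has size $N^{-3/4}$, which gives the time scale.

## 5 Conclusion

Einstein from noise has an exact one-step form for every compact group, and EM turns any template into a limit with flat spectrum. Several questions remain open. We have not proved that this limit is positively correlated with a *strong* template for a non-abelian group. With projections, our description of the shape covers a bounded range of rescaled time. Theorem 4.1 keeps the dimension fixed, and we have not treated repeated hard alignment.

## References

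- A. Balanov, W. Huleihel, T. Bendory (2024a). Einstein from noise: statistical analysis. arXiv:2407.05277.
- A. Balanov, W. Huleihel, T. Bendory (2024b). Confirmation bias in Gaussian mixture models. arXiv:2408.09718.
- A. Balanov, W. Huleihel, T. Bendory (2025). Expectation-maximization for low-SNR multi-reference alignment. arXiv:2505.21435.
- A. Bandeira, J. Niles-Weed, P. Rigollet (2020). Optimal rates of estimation for multi-reference alignment. *Math. Stat. Learn.* 2.
- R. Dwivedi, N. Ho, K. Khamaru, M. Wainwright, M. Jordan, B. Yu (2020). Singularity, misspecification and the convergence rate of EM. *Ann. Statist.* 48.
- Z. Fan, Y. Sun, T. Wang, Y. Wu (2023). Likelihood landscape and maximum likelihood estimation for the discrete orbit recovery model. *Comm. Pure Appl. Math.* 76.
- R. Henderson (2013). Avoiding the pitfalls of single particle cryo-electron microscopy: Einstein from noise. *PNAS* 110.
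- R.-C. Li (1997). Relative perturbation bounds for the unitary polar factor. *BIT* 37.
- E. Nelson (1973). The free Markoff field. *J. Funct. Anal.* 12.
- P. Rosenthal, R. Henderson (2003). Optimal determination of particle orientation, absolute hand, and contrast loss in single-particle electron cryomicroscopy. *J. Mol. Biol.* 333.
- S. Scheres (2012). RELION: implementation of a Bayesian approach to cryo-EM structure determination. *J. Struct. Biol.* 180.
- M. Shatsky, R. Hall, S. Brenner, R. Glaeser (2009). A method for the alignment of heterogeneous macromolecules from electron microscopy. *J. Struct. Biol.* 166.
- F. Sigworth (1998). A maximum-likelihood approach to single-particle image refinement. *J. Struct. Biol.* 122.
- A. Tyurin (2026). Global convergence of gradient descent for score matching in Gaussian mixtures via reverse Fisher divergence. arXiv:2606.19876.
- Y. Wu, H. Zhou (2021). Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. *Math. Stat. Learn.* 4.
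- W. Xu, M. Fazel, S. Du (2024). Toward global convergence of gradient EM for over-parameterized Gaussian mixture models. *NeurIPS*.

## A Generic Lemmas

The first lemma is a variant of a bound of Li (1997). Its constant does not depend on the conditioning of $Z$.

**Lemma A.1.** *Let $Z$ be an injective linear map from an $n$-dimensional Euclidean space into a Hilbert space, and let $\|F\|_{\rm op}\le\delta<1$. Then the polar factors of $Z$ and $(I+F)Z$ differ by at most $\sqrt{2n}\,\delta/(1-\delta)$ in the norm $\|\cdot\|_F$.*

*Proof.* For $t\in[0,1]$, write $(I+tF)Z=UH$, with $U$ an isometry and $H\succ0$. Both factors are smooth in $t$. Put $F_t=F(I+tF)^{-1}$, whose norm is at most $\delta/(1-\delta)$. Then

$$\dot UH+U\dot H=F_tUH.$$

It follows that $(I-UU^*)\dot U=(I-UU^*)F_tU$.

The matrix $\Omega=U^*\dot U$ is antisymmetric. With $Y=U^*F_tU$, it satisfies $\Omega H+H\Omega=YH-HY^\top$. In an eigenbasis of $H$, with eigenvalues $h_i$,

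$$\Omega_{ij}=\frac{h_jY_{ij}-h_iY_{ji}}{h_i+h_j}.$$

Thus $\Omega_{ij}^2\le Y_{ij}^2+Y_{ji}^2$. Adding the two orthogonal parts of $\dot U$ gives

$$\|\dot U\|_F^2\le2\|F_tU\|_F^2\le\frac{2n\delta^2}{(1-\delta)^2}.$$

Integration over $t$ finishes the proof. $\square$

**Lemma A.2.** *On a $G$-invariant subspace, consider a finite sequence*

$$w_{k+1}=w_k-J_kD_kw_k+e_k,\qquad J_k=\Sigma(w_k)-I,$$

*where the $D_k$ are symmetric filters with $0\prec\tau_kI\preceq D_k\preceq\kappa\tau_kI\preceq I/2$. Put $\delta=\|J_0\|_F+\sum_k\|e_k\|$. There are $c,C>0$, depending only on $\kappa$ and $d$, such that $\delta\le c$ implies $\sum_k\|w_{k+1}-w_k\|\le C\delta$.*

*Proof.* Suppose $\|J_k\|_F\le1/(4\kappa)$, so that $\|w_k\|^2\le2d$. Dropping the index, (2) gives

$$\Sigma\big((I-JD)w\big)-I=(J-JD-DJ)-2JDJ+JD(I+J)DJ.$$

In an eigenbasis of $D$, the first bracket multiplies each entry of $J$ by a number in $[0,1-2\tau]$. The other terms have total norm at most $4\kappa\tau\|J\|_F^2\le\tau\|J\|_F$. Hence

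$$\|J_{k+1}\|_F\le(1-\tau_k)\|J_k\|_F+C\|e_k\|.$$

For small $c$, induction gives $\|J_k\|_F\le C\delta\le1/(4\kappa)$ for all $k$. Summing the last display gives $\sum_k\tau_k\|J_k\|_F\le C\delta$, and the claim follows. $\square$

## B Missing Steps in the Proof of Theorem 3.2

Write $\theta=\theta^k$. For $f\in L^2(G)$, put $\varphi_f(y)=\int f(g)r_g(y)\,dg$. Then $\langle f,Bf\rangle=\mathbb E\varphi_f^2$.

*Proof of Lemma 3.3.* By Jensen's inequality and $\mathbb Er_g=1$,

$$\mathbb E\varphi_f^2\le\mathbb E\int f(g)^2r_g\,dg=\|f\|^2.$$

Since $r_g>0$, the inequality is strict unless $f$ is constant.

By Proposition 1.1, $\mathbb E\varphi_f=\int f$ and $\mathbb E[\varphi_f\,y]=Z_+^*f$. Projecting $\varphi_f$ onto the affine functions of $y$ in Gaussian $L^2$, we obtain

$$\langle f,Bf\rangle=\Big(\int f\Big)^2+\|Z_+^*f\|^2+\operatorname{dist}^2(\varphi_f,\text{affine functions}).$$

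The last term is $\langle f,Rf\rangle$. $\square$

*Proof of Lemma 3.4.* Put $z=\|\theta\|^2\le0.1$ and $K(g)=\langle\theta,g\theta\rangle$. Then $|K|\le z$ and $\int K=0$. By (2), $\chi:=\int K^2=\|\Sigma(\theta)\|_F^2$.

Let $\ell_g=e^{\langle y,g\theta\rangle-z/2}$ and $\bar\ell=\int\ell_g\,dg$, so that $r_g=\ell_g/\bar\ell$. For $\|f\|=1$, split

$$\varphi_f=\int f(g)\ell_g\,dg+(1-\bar\ell)\varphi_f.$$

The affine part of $\ell_g$ is $1+\langle y,g\theta\rangle$, and $\mathbb E[\ell_g\ell_h]=e^{K(g^{-1}h)}$. So the squared distance of the first term from the affine functions is

$$\iint f(g)f(h)\,(e^K-1-K)(g^{-1}h)\,dg\,dh\le\int(e^K-1-K)\le0.52\chi.$$

Here we used that the kernel is nonnegative and that $(e^x-1-x)/x^2$ is increasing.

For the second term, Jensen's inequality gives $\bar\ell\ge e^{-z/2}$. Hence $\varphi_f^2\le e^z\int\ell_g^2\,dg$. Since $\|\ell_g\|_{L^4}^2=e^{3z}$, the Cauchy–Schwarz inequality gives

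$$\mathbb E[(1-\bar\ell)^2\varphi_f^2]\le e^{4z}\,\|\bar\ell-1\|_{L^4}^2.$$

By Nelson (1973), the Gaussian noise operator with correlation $1/\sqrt3$ is a contraction from $L^2$ to $L^4$. It maps the function $\bar\ell-1$ built from $\sqrt3\,\theta$ to the one built from $\theta$. Therefore

$$\|\bar\ell-1\|_{L^4}^2\le\int(e^{3K}-1-3K)\le5\chi.$$

Since $5e^{0.4}<7.46$, we conclude that $\langle f,Rf\rangle\le(\sqrt{0.52}+\sqrt{7.46})^2\chi\le12\chi$. $\square$

## C Proofs of Proposition 3.1 and Theorem 3.5

Let $x_g=\Pi g\theta$, and define

$$\bar\ell=\int e^{\langle y,x_g\rangle-\|x_g\|^2/2}dg,\qquad L(\theta)=-\mathbb E\log\bar\ell.$$

Thus $L$ is the Kullback–Leibler divergence from the noise to the model. Differentiation gives $\nabla L=M\theta-b$, so $T(\theta)=\theta-M^{-1}\nabla L$. When $\Pi=I$, we have $M=I$.

Both $L$ and $M$ are smooth and even in $\theta$. All $\theta$-derivatives of their integrands grow polynomially in $y$, so we may expand under the expectation.

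The Taylor series of $\bar\ell$ in $\theta$ is $1+H_2+H_3+\cdots$. Its homogeneous terms $H_j$ are mutually orthogonal Hermite polynomials in $y$, and $\mathbb EH_j^2=\iint\langle x_g,x_h\rangle^j\,dg\,dh/j!$. Expanding the logarithm gives

$$L=\tfrac14\|\Pi\Sigma(\theta)\Pi^\top\|_F^2+\tfrac1{12}\iint\langle x_g,x_h\rangle^3dg\,dh-\tfrac13\mathbb EH_2^3+O(\|\theta\|^8).\tag{6}$$

This expansion can be differentiated. In particular,

$$T(\theta)=\theta-Q(\theta)\theta+O(\|\theta\|^5),\qquad Q(\theta)=M(0)^{-1}\int g^\top\Pi^\top\Pi\,\Sigma(\theta)\,\Pi^\top\Pi g\,dg.\tag{7}$$

The matrix $Q(\theta)$ is a filter. It equals $\Sigma(\theta)$ when $\Pi=I$.

*Proof of Proposition 3.1.* Here $\Sigma(\theta)=\frac{\rho^2}2I$, so $H_2$ does not depend on $\phi$. The inner product $\langle\theta,g\theta\rangle$ equals $\rho^2\cos(2\pi j/3)$ on the three rotations and $\rho^2\cos(2\phi+2\pi j/3)$ on the three reflections. Its third moment is therefore $\rho^6(1+\cos6\phi)/8$. By (6), for some constant $c$,

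$$L=\frac{\rho^4}8+c\rho^6+\frac{\rho^6}{96}\cos6\phi+O(\rho^8).$$

The polar coordinates of the iterates thus satisfy

$$\rho_k^2-\rho_{k+1}^2=\rho_k^4+O(\rho_k^6),\qquad\phi_{k+1}-\phi_k=\frac{\rho_k^4}{16}\sin6\phi_k+O(\rho_k^6).$$

The first relation gives $\sum_k\rho_k^4=\rho_0^2+O(\rho_0^4)$. The second then gives $\phi_k=\phi_0+O(\rho_0^2)$ for all $k$. Substituting this back and summing proves the claim. $\square$

*Proof of Theorem 3.5.* The assumption implies $M(\theta)\succ0$. Put $m(y)=\int r_gx_g\,dg$, so that $\operatorname{div}m=\int r_g\|x_g\|^2dg-\|m\|^2$. Stein's identity gives

$$\langle\theta,\nabla L\rangle=\mathbb E\|m\|^2.$$

If this vanishes, then $m\equiv0$. The formula for $\operatorname{div}m$ then gives $x_g\equiv0$, so $\theta=0$. Thus zero is the only critical point of $L$.

Suppose $\|\theta\|\to\infty$ along a sequence whose directions converge. Then $\|x_g\|\to\infty$ for almost every $g$. The model gives vanishing mass to the unit ball, so $L\to\infty$. Hence the sublevel sets of $L$ are compact.

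EM minimizes a quadratic majorant of $L$ with Hessian $M\preceq\|\Pi\|_{\rm op}^2I$. Therefore

$$L(T(\theta))\le L(\theta)-\frac{\|\nabla L(\theta)\|^2}{2\|\Pi\|_{\rm op}^2}.$$

It follows that $\theta^k\to0$. No iterate equals zero, by Theorem 2.1(b) with $A=I$.

Put $z_k=\langle\theta^k,M(0)\theta^k\rangle=\operatorname{tr}(\Pi\Sigma^k\Pi^\top)$. By (7),

$$z_{k+1}=z_k-2\|\Pi\Sigma^k\Pi^\top\|_F^2+O(z_k^3).$$

As in Tyurin (2026), we compare the squared norm with the squared trace: it lies between $z_k^2/d'$ and $z_k^2$. Hence $1/z_{k+1}-1/z_k=\Theta(1)$ for large $k$, which proves (a).

For (b), equation (7) shows that $\theta^k/\eta$ is an Euler scheme for $\dot v=-Q(v)v$, with step $\eta^2$ and local error $O(\eta^4)$. The solution is bounded, because $\langle v,M(0)v\rangle$ decreases. It equals $A_tv$, where $\dot A=-Q(Av)A$ and $A_0=I$. This $A_t$ is an invertible filter. Its equation involves $v$ only through $\Sigma(Av)=A\Sigma(v)A^\top$. $\square$

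## D Proofs for Section 4

*Proof of Theorem 4.1.* Put $\varepsilon=N^{-1/2}$ and $\Xi=\Delta/\varepsilon$.

The $\theta$-derivatives of order $j$ of $\int r_g\,g^\top y\,dg$ are cumulants of $g^\top y$, so they are bounded by $C_j\|y\|^{j+1}$. On any fixed ball, each $L^2$ Sobolev norm of $\hat T-T$ therefore has second moment $O(\varepsilon^2)$. By Sobolev embedding, $\|\hat T-T\|_{C^3}=O_{\mathbb P}(\varepsilon)$ on that ball. In particular, $\hat\theta^{k_0}\to\theta^{k_0}$ in probability for each fixed $k_0$.

By the central limit theorem, $\Xi$ converges in law to a nondegenerate Gaussian on the space of symmetric filters. This space contains $I$, so the limit is almost surely invertible.

After discarding an event of arbitrarily small probability, we may thus assume two bounds with a constant $\Lambda$. First, $\|\hat T-T\|_{C^3}\le\Lambda\varepsilon$ on the unit ball. Second, the eigenvalues of $\Xi$ have modulus in $[1/\Lambda,\Lambda]$. Constants below may depend on $\Lambda$ and $G$.

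The map $\hat T-T$ vanishes at zero and has derivative $\Delta$ there. By (7),

$$\hat T(\theta)=\theta+\Delta\theta-\Sigma(\theta)\theta+O(\|\theta\|^5+\varepsilon\|\theta\|^2).\tag{8}$$

**(Size of the iterates).** Let $z_k=\|\hat\theta^k\|^2$. We have $\langle\theta,\Sigma(\theta)\theta\rangle=\|\Sigma(\theta)\|_F^2\ge\|\theta\|^4/d$. So for small $z_k$, equation (8) gives

$$z_{k+1}\le z_k+C_1\varepsilon z_k-z_k^2/d,$$

and the right side is increasing in $z_k$.

Fix a large $k_0$, and put $\bar z_k=2d\max\{1/k,C_1\varepsilon\}$. By Theorem 3.2(a), $z_{k_0}\le\bar z_{k_0}$ with probability tending to one. If $z_k\le\bar z_k$, then

$$z_{k+1}\le\bar z_k-\frac{\bar z_k^2}{2d}\le\bar z_{k+1}.$$

Hence $z_k\le Cs_k$ for all $k\ge k_0$, where $s_k=\max\{1/k,\varepsilon\}$ and $C$ does not depend on $k_0$.

From now on we work in the range of $P$. Since $P$ commutes with all filters, $x^k=P\hat\theta^k$ satisfies

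$$x^{k+1}=x^k+\Delta x^k-\Sigma(x^k)x^k+O(s_k^{5/2}+\varepsilon s_k).\tag{9}$$

**(Decay stage).** Fix $t\ge2$ and consider $k_0\le k\le t/\varepsilon$. In this stage, constants may also depend on $t$.

Put $D_k=a_k(\Delta)$. Since $a_k(x)=a_1(kx)/k$, the eigenvalues of $D_k$ are of order $1/k$. The identity $\partial_ka_k=2(x-a_k)a_k$ gives

$$D_{k+1}^{-1/2}D_k^{1/2}=I-\Delta+D_k+O(k^{-2}).$$

The vectors $w^k=D_k^{-1/2}x^k$ are bounded. By (2) and (9),

$$w^{k+1}=w^k-(\Sigma(w^k)-I)D_kw^k+O(k^{-2}+\varepsilon k^{-1/2}).$$

The errors sum to $O(1/k_0+\sqrt\varepsilon)$.

As $N\to\infty$, the vector $w^{k_0}$ tends in probability to $\sqrt{2k_0}\,P\theta^{k_0}$. For large $k_0$, this is close to $P\omega^\infty$, whose spectrum is the identity on the range of $P$. By Lemma A.2, $\sup_k\|w^k-P\omega^\infty\|$ is arbitrarily small if we take $k_0$ large and then $N$ large. This proves the theorem for $k\le t/\varepsilon$.

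**(Plateau stage).** Let $k\ge k_1=\lfloor t/\varepsilon\rfloor$. In this stage, constants do not depend on $t$. The vectors $u^k=\varepsilon^{-1/2}x^k$ are bounded, and (9) becomes

$$u^{k+1}=u^k+\varepsilon\big(\Xi-\Sigma(u^k)\big)u^k+O(\varepsilon^{3/2}).$$

Let $P_\pm$ project onto the positive and negative spectral subspaces of $\Xi$ within the range of $P$. These projectors are filters. Write $u_\pm=P_\pm u$. By (2),

$$\langle u_-,\Sigma(u)u\rangle=\operatorname{tr}\big(P_-\Sigma(u)^2\big)\ge0,\qquad\|P_-\Sigma(u)u\|\le C\|u_-\|.$$

Consequently $\|u_-^{k+1}\|\le(1-c\varepsilon)\|u_-^k\|+C\varepsilon^{3/2}$. Summing gives

$$\|u_-^k\|+c\varepsilon\sum_{k_1\le j<k}\|u_-^j\|\le\|u_-^{k_1}\|+Ck\varepsilon^{3/2}.\tag{10}$$

On the range of $P_+$, the vectors $w^k=\Xi_+^{-1/2}u_+^k$ satisfy

$$w^{k+1}=w^k-(\Sigma(w^k)-I)\,\varepsilon\Xi_+w^k+O(\varepsilon\|u_-^k\|+\varepsilon^{3/2}).\tag{11}$$

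The decay stage gives $u^{k_1}=a_t(\Xi)^{1/2}P\omega^\infty+o_{\mathbb P}(1)$. Moreover, $0\le a_t(x)-x_+\le1/(2t)$ for all $x$. So both $\|u_-^{k_1}\|$ and $\|w^{k_1}-P_+\omega^\infty\|$ are $O(t^{-1/2})+o_{\mathbb P}(1)$.

By hypothesis, $k\varepsilon^{3/2}\to0$. Apply Lemma A.2 to (11), using (10) to sum the errors. This gives

$$u^k=\Xi_+^{1/2}P\omega^\infty+O(t^{-1/2})+o_{\mathbb P}(1).$$

Finally, $\varepsilon^{-1/2}a_k(\Delta)^{1/2}=a_{k\varepsilon}(\Xi)^{1/2}=\Xi_+^{1/2}+O(t^{-1/2})$. Letting $t\to\infty$ completes the proof. $\square$

*Proof of Corollary 4.2.* Each conjugate pair is a two-dimensional band $P_j$, and $\|P_j\omega^\infty\|^2=2$. On this band, $\Delta$ is the scalar $\frac1{2N}\sum_i\|P_jy_i\|^2-1$. After multiplication by $\sqrt N$, these scalars converge in law to independent standard Gaussians. Call them $\xi_j$ for the first sample and $\xi_j'$ for the second.

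By Theorem 4.1, outside an event of limiting probability at most $2^{1-m}$, the correlation converges in law to

$$\frac{\sum_j\sqrt{(\xi_j)_+(\xi'_j)_+}}{\sqrt{\sum_j(\xi_j)_+\,\sum_j(\xi_j')_+}}.$$

As $m\to\infty$, this tends to $(\mathbb E\sqrt{\xi_+})^2/\mathbb E\xi_+$. It remains to use $\mathbb E\sqrt{\xi_+}=2^{1/4}\Gamma(3/4)/(2\sqrt\pi)$ and $\mathbb E\xi_+=1/\sqrt{2\pi}$. $\square$

*Proof of Proposition 4.3.* We keep the notation and the bounds from the proof of Theorem 4.1. The quadratic Taylor term of $\int r_g\,g^\top y\,dg$ is

$$\frac12\int\langle y,g\theta\rangle^2g^\top y\,dg=\frac18y^3\bar\theta^2.$$

Keep this term in (8), and use the $C^3$ bound for the rest. For $k\ge2/\varepsilon$, we get

$$u^{k+1}=u^k+\varepsilon\big(\Xi-\tfrac12|u^k|^2\big)u^k+\varepsilon^{3/2}\zeta\,(\overline{u^k})^2+O(\varepsilon^2).$$

Assume $\Xi>0$. Since $G$ is abelian, Theorems 3.2 and 4.1 give $u^k=\sqrt{2\Xi}\,e^{i\arg\theta^0}+o_{\mathbb P}(1)$ at $k=\lfloor N^{5/8}\rfloor$.

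Near $\sqrt{2\Xi}$, the deviation of $|u^k|$ from that value contracts by a factor $1-c\varepsilon$ at each step, up to an error $O(\varepsilon^{3/2})$. Hence $|u^k|=\sqrt{2\Xi}+o_{\mathbb P}(1)$ uniformly at all later times. The argument $\phi_k$ of $u^k$ then satisfies, uniformly in $k$,

$$\phi_{k+1}=\phi_k+N^{-3/4}\Big(\sqrt{2\Xi}\,\operatorname{Im}\big(\zeta e^{-3i\phi_k}\big)+o_{\mathbb P}(1)\Big).$$

This is an Euler scheme for the stated equation, and Grönwall's inequality finishes the proof. $\square$
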